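# HORCO with Auxiliary Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order recursive computability ordering (HORCO) is the least fixpoint of the computability closure. We ask whether the comparison of two terms can depend on function symbols that occur in neither of them. We work with simple types, stratified positive inductive types, fully applied recursive calls and a structural ordering on base types, and we consider the transitive relation generated by HORCO and β-reduction. The answer is yes. Over a given finite signature, this ordering is undecidable. If auxiliary symbols may be added freely, it becomes decidable. One explicit extension of the signature is as strong as all the others together, and the resulting ordering is characterized by an intersection type system in which a function symbol acts as a prover for intuitionistic propositional logic. It is transitive and well-founded, and it equals the recursive path ordering on one-sorted first-order terms.

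**Keywords:** termination, ordering, lambda-calculus, rewriting, intersection types

## 1 Introduction

Our subject is the automatic verification of termination for rewrite rules combined with β-reduction. A standard criterion accepts a rule $f\vec t\to u$ when $u$ belongs to the *computability closure* of $\vec t$, that is, when $u$ can be built from $\vec t$ by operations that preserve Tait's computability [4]. Another is the higher-order recursive path ordering (HORPO) of Jouannaud and Rubio [15], which extends the first-order recursive path ordering (RPO) [8].

Blanqui [2, 3] related the two. The closure takes a rewrite relation as a parameter and produces a new one, so it has a least fixpoint. In the first-order case this fixpoint is RPO. In the higher-order case it yields an ordering, HORCO, whose transitive closure contains HORPO. Its definition gives no decision procedure, because a derivation may build an arbitrary term and then reduce it. Undecidability was asserted without proof for one version of the closure in [5], and considered probable for HORPO with closure in [7]. Later work obtained decidability by making the rules syntax-directed. This led to the computability path ordering (CPO) [6, 7] and its variants [18]. CPO is not transitive, and it gives up the reduction rule of the closure.

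A syntax-directed ordering only looks at the symbols of the two terms being compared. A derivation in HORCO can introduce a symbol and later remove it. This raises a question that we have not found in the literature: *does HORCO depend on symbols that occur in neither term, and if so, what does it become when such symbols are freely available?*

We answer it for the version of HORCO defined in Section 2. This version repairs two points of [2], compares arguments transitively, and omits one rule for comparing abstractions. Let $>_\Sigma$ be the transitive relation generated by HORCO and β-reduction over a finite signature $\Sigma$. Write $l\gg_\Sigma r$ if $l>_{\Sigma'}r$ for some extension $\Sigma'$ of $\Sigma$ by new symbols. We prove the following.

- The relation $\gg_\Sigma$ can be strictly larger than $>_\Sigma$. It is reached by one explicit extension, and it coincides with typability in an intersection type system (Theorem 14).
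- The relation $\gg_\Sigma$ is decidable (Theorem 15). By contrast, $>_\Sigma$ is undecidable, even for one base type and one symbol whose type is part of the input (Theorem 5).
- On one-sorted first-order terms, $\gg_\Sigma$ is RPO (Theorem 16).

So the closure can be made decidable by enlarging it, while keeping its reduction rule, transitivity, and inductive types that are not strictly positive. To our knowledge, no decidable well-founded ordering was known to do this.

The reason is as follows. Searching the closure for a term with a prescribed behaviour resembles inhabitation of intersection types, which is undecidable [22] because a single term must meet several requirements. An auxiliary binary symbol reduces to either of its arguments, so it merges separate solutions into one. Intersection then behaves as conjunction, and inhabitation as provability. Auxiliary unary symbols pack and unpack accessible arguments, so that the data stored in an inductive type only matter up to logical equivalence. By Diego's theorem [10], there are finitely many equivalence classes.

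Several ingredients are known. Intersection types [1] with one atom for each subterm of a fixed term were used by Salvati to recognize that term [19]. Their connection with nondeterministic choice appears in [9], and adding a choice symbol is familiar from first-order modularity [12]. Our undecidability proof adapts Loader's argument for β-matching [16], for which see also [11, 14]. The main contribution is the exact description of $\gg_\Sigma$, including recursive calls and accessibility, and its decidability.

## 2 The computability ordering

We fix a finite set of base types, each with a *level* in $\mathbb N$. Terms are simply typed λ-terms with curried symbols, taken modulo renaming of bound variables. A term is *pure* if it contains no symbol. A term $f\vec t$ is *full* if it has base type.

**Definition 1 (Accessible arguments).** A base type is in $\mathbb T^+_n$ if its level is at most $n$, and in $\mathbb T^-_n$ if its level is less than $n$. A type $T\Rightarrow U$ is in $\mathbb T^\pm_n$ if $T\in\mathbb T^\mp_n$ and $U\in\mathbb T^\pm_n$. We write $\mathbb T^\pm_B$ when $n$ is the level of the base type $B$. For $g:\vec T\Rightarrow B$, let $\mathrm{Acc}(g)=\{i\mid T_i\in\mathbb T^+_B\}$.

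A *signature* is a set of typed symbols with a precedence $\ge_{\mathcal F}$ and a status, lex or mul, for each symbol. The precedence is a quasi-ordering with a well-founded strict part and finite equivalence classes. Equivalent symbols have the same status. An *extension* of a signature adds symbols, anywhere in the precedence, without changing the precedence or the statuses on the old ones.

It is convenient to describe statuses by *patterns*. A pattern from a list of length $n$ to a list of length $m$ is a set of links $i\doteq j$ or $i\gtrdot j$, with $i\le n$ and $j\le m$, of the following form.

- For lex, it is $\{1\doteq1,\dots,k-1\doteq k-1,\ k\gtrdot k\}$ for some $k\le\min(n,m)$. Positions may also be counted from the right, uniformly in an equivalence class.
- For mul, each $j$ has exactly one link, an $i$ with a $\doteq$-link has no other link, and some $i$ has no $\doteq$-link.

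Then $\vec t\succ_{\rm stat}\vec u$ means that, for some pattern, $t_i=u_j$ whenever $i\doteq j$, and $t_i\succ u_j$ whenever $i\gtrdot j$. Two patterns of the same status compose to a pattern, where a composite link is $\doteq$ exactly when both of its parts are.

A *rule* is a pair $(f\vec t,u)$ of terms of the same type with $\mathrm{FV}(u)\subseteq\mathrm{FV}(\vec t)$. For a set $R$ of rules, $\to_R$ is its closure by substitution and context, and ${\to}={\to_\beta}\cup{\to_R}$.

**Figure 1: The closure $\mathrm{CC}=\mathrm{CC}^f_R(\vec t)$ and its argument ordering $\succ$**

| Rule | Statement |
|---|---|
| (arg) | $t_i\in\mathrm{CC}$ |
| (decomp) | $u_i\in\mathrm{CC}$ if $g\vec u\in\mathrm{CC}$ is full and $i\in\mathrm{Acc}(g)$ |
| (prec) | $g\in\mathrm{CC}$ if $f>_{\mathcal F}g$ |
| (call) | $g\vec u\in\mathrm{CC}$ if $f\simeq_{\mathcal F}g$, both $f\vec t$ and $g\vec u$ are full, $\vec u\in\mathrm{CC}$ and $\vec t\succ_{\rm stat}\vec u$ |
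| (red) | $v\in\mathrm{CC}$ if $u\in\mathrm{CC}$ and $u\to^+v$ |
| (app) | $uv\in\mathrm{CC}$ if $u,v\in\mathrm{CC}$ |
| (var) | $x\in\mathrm{CC}$ if $x\notin\mathrm{FV}(\vec t)$ |
| (lam) | $\lambda x.u\in\mathrm{CC}$ if $u\in\mathrm{CC}$ and $x\notin\mathrm{FV}(\vec t)$ |
| (≻red) | $a\succ b$ if $a\to b$ |
| (≻base) | $g\vec a\succ a_i\vec b$ if both sides have the same base type, $i\in\mathrm{Acc}(g)$ and $\vec b\in\mathrm{CC}$ |
| (≻trans) | $a\succ c$ if $a\succ b$ and $b\succ c$ |

**Definition 2 (Computability ordering).** Let $\mathrm{CR}(R)$ be the set of rules $(f\vec t,u)$ with $u\in\mathrm{CC}^f_R(\vec t)$, as defined in Figure 1. Let $>_\Sigma$ be the relation $\to^+$ obtained by taking for $R$ the least fixpoint of $\mathrm{CR}$ over $\Sigma$. For terms $l,r$ over $\Sigma$, let $l\gg_\Sigma r$ if $l>_{\Sigma'}r$ for some extension $\Sigma'$ of $\Sigma$.

This differs from [2] in three respects. The first two are repairs.

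1. Base types have levels, as in [7]. In [2], $B$ is only required to occur positively in $T_i$. With $c:(B\Rightarrow C)\Rightarrow A$ and $d:A\Rightarrow B$, that condition accepts $p\,(d\,(c\,x))\,y\to x\,y$, which loops on $p\,v\,v$ for $v=d\,(c\,(\lambda y.p\,y\,y))$.
2. Calls are full. Otherwise the status mul gives $fx\in\mathrm{CC}^f(x,y)$, and hence the rule $fxy\to fxy$.
3. Reductions and (≻base) steps may alternate freely, whereas in [2] a sequence containing a structural step must begin with one. On the other hand, we omit the rule (▷lam) of [2], which compares $\lambda x.a$ with $b$ by comparing $a$ with $bx$. The ordering of [6] omits it too.

The process algebra and list examples of [2] remain valid. Because of these changes, we repeat the well-foundedness argument of [2].

**Theorem 3.** For every signature $\Sigma$, the relation $>_\Sigma$ is well-founded.

**Proof.** Put $[\![T\Rightarrow U]\!]=\{v\mid\forall t\in[\![T]\!],\ vt\in[\![U]\!]\}$. We define the sets $[\![B]\!]$ level by level, simultaneously within each level. They are the least sets such that $a\in[\![B]\!]$ whenever all reducts of $a$ are in $[\![B]\!]$ and, if $a=g\vec a$, $a_i\in[\![T_i]\!]$ for all $i\in\mathrm{Acc}(g)$. This definition is monotone by Definition 1. The members of these sets are called *computable*, and the *rank* of $a\in[\![B]\!]$ is the stage at which it enters.

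The usual induction on types shows that computable terms are strongly normalizing and closed under reduction. It also shows that variables are computable, and that $\lambda x.u$ is computable if $u\{x\mapsto v\}$ is so for every computable $v$. It therefore suffices to prove that symbols are computable.

For computable $a$, let $\mu(a)$ be the rank of $a\vec z$, where $\vec z$ are variables that depend only on the type of $a$ and bring it to base type. Reduction decreases $\mu$. So does a step from $g\vec a$ to $a_i\vec b$ as in (≻base), when $g\vec a$ and $\vec b$ are computable. Indeed, the types of $\vec b$ are negative, so $\vec b$ belong to their interpretations at every stage.

We show that a full term $f\vec v$ with computable arguments is computable. We use induction on the class of $f$, and then on $\mu(\vec v)$ compared by the status. A reduction inside $\vec v$ decreases $\mu(\vec v)$. Every other reduct is $(u\theta)\vec w$, with $\vec v=(\vec t\theta)\vec w$ and $u\in\mathrm{CC}^f_R(\vec t)$. An induction on Figure 1 proves two statements, for all computable substitutions $\theta'$ on the other variables extended by $\theta$ on $\mathrm{FV}(\vec t)$:

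- if $u\in\mathrm{CC}$, then $u\theta'$ is computable;
- if $a\succ b$ and $a\theta'$ is computable, then $b\theta'$ is computable and $\mu(a\theta')>\mu(b\theta')$.

The cases (prec) and (call) use the outer induction hypothesis. The other cases follow from the facts above. ∎

## 3 Case of a given signature

When there are no auxiliary symbols, the closure solves β-matching problems.

**Lemma 4.** Let $f$ be the only symbol of $\Sigma$, and let $x,z,\vec y$ be distinct variables. Let $\vec P$ and $\vec G$ be pure β-normal terms with $\mathrm{FV}(\vec P)\subseteq\{x\}$ and $\mathrm{FV}(\vec G)\subseteq\{\vec y\}$. Suppose that $l=f\,(\lambda x.z\vec P)\,\vec y$, $z\vec P$ and $r=z\vec G$ have the same base type. Then $l>_\Sigma r$ iff some pure term $N$ satisfies $P_j\{x\mapsto N\}=_\beta G_j$ for all $j$.

**Proof.** Given $N$, we can assume by renaming that $z\notin\mathrm{FV}(N)$. Then $N$ is in the closure of the arguments of $l$ by (arg), (var), (app) and (lam). Hence so is $r$, by (app) and (red).

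Conversely, call a pure term *good* if each free occurrence of $z$ heads a subterm $z\vec H$ such that $\vec H=_\beta\vec P\{x\mapsto N\}$ for some pure $N$. Good terms are closed under application and under abstraction over variables other than $z$. They are also closed under substitution of good terms for such variables, hence under β-reduction. The arguments of $l$ are good.

A first step from $l$ uses a rule $(f\vec t,u)$ such that $\vec t\theta$ is a prefix of the arguments of $l$. The terms $\vec t$ are pure and normal, so they have no ≻-successor. A pattern between lists of equal length has a $\gtrdot$-link, so (call) does not apply. Neither does (prec). Thus the closure contains only pure terms, and it is generated by (arg), (var), (app), (lam) and β-reduction. By induction, $u\theta$ is good, where the variables outside $\mathrm{FV}(\vec t)$ are renamed away from $z$. All later steps are β-steps, so $r$ is good. ∎

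**Example 1 (Choice).** Let $l=f\,(\lambda x.z\,x\,x)\,a\,b$ and $r=z\,a\,b$, where $a,b:o$ are distinct variables. By Lemma 4, $l>_\Sigma r$ fails when $f$ is the only symbol. Now add $e:o\Rightarrow o\Rightarrow o$ below $f$. The closure contains $(\lambda x.z\,x\,x)(e\,a\,b)$, which reduces to $z\,(e\,a\,b)\,(e\,a\,b)$ and then to $r$. So $l\gg_\Sigma r$.

**Example 2 (Packing).** Take base types $B\ne C$ of the same level, and symbols $h:B$, $g:C$ and $f:B\Rightarrow C$. Let $h>_{\mathcal F}g$ be the only strict comparison, with no two symbols equivalent. There is no closed pure term of type $C$, and no closed term of type $B$ over $g$. So $g$ and $h$ are irreducible, and the reducts of $fh$ contain no symbol other than $h$. After adding $e:C\Rightarrow B$ below $h$, we get $fh\to f(eg)\to g$.

We use the following theorem of Joly [13]. Let $\mathbb M=(((o\Rightarrow o)\Rightarrow o)\Rightarrow o)\Rightarrow o\Rightarrow o$. Given $n\ge1$ and an element $\xi$ of type $\mathbb M$ in the full type structure over $\{1,\dots,n\}$, it is undecidable whether $\xi$ is the value of a closed pure term. We give the reduction to matching in full, because the term $N$ in Lemma 4 may be open.

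**Theorem 5.** Given a signature $\Sigma$ with one symbol over one base type, and a rule $(l,r)$, it is undecidable whether $l>_\Sigma r$.

**Proof.** Let $\kappa=o^n\Rightarrow o$, with projections $\mathsf p_1,\dots,\mathsf p_n$. A star denotes the replacement of $o$ by $\kappa$ in a type or term. A closed pure term of type $\kappa$ *represents* $i$ if it is β-equal to $\mathsf p_i$. A closed pure term of type $(T\Rightarrow U)^*$ represents $\alpha$ if it maps every representative of any $d$ to a representative of $\alpha(d)$. By the basic lemma on logical relations, $W^*$ represents the value of $W$ for every closed pure $W$.

Every element $\alpha$ has a normal representative $A_\alpha$, computable by induction on its type. Indeed, each argument $x_j$ is identified by the finitely many values $x_j\vec A$, where $\vec A$ ranges over the chosen representatives. One branches on such a value $p$ by means of $\lambda\vec v.\,p\,(b_1\vec v)\cdots(b_n\vec v)$.

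Let $I$ be the identity on $\kappa$, and let $J=\lambda h.hI$. Consider the following finite system in $x:\mathbb M^*$:
$$xJ=_\beta I,\qquad x\,A_\alpha\,\mathsf p_i=_\beta\mathsf p_{\xi(\alpha)(i)}\quad\text{for all }\alpha,i.$$
The closed long normal forms of type $\mathbb M$ are the terms $\lambda Fc.W$, where
$$W::=c\mid yW\mid F(\lambda y.W).$$
If one of them defines $\xi$, its starred version solves the system.

Conversely, let $N$ be a pure solution, and let $H$ be the normal form of $NFc$ for fresh $F,c$. We show that $H$ is generated by the starred grammar. The induction is on $H$, under the assumption $H\theta=_\beta c$, where $\theta$ maps $F$ to $J$ and the variables $y$ bound so far to $I$. This assumption prevents $H$ from being an abstraction, so $H$ has a head variable.

- If the head is not in the domain of $\theta$, then $H=c$.
- If it is some $y$, then $H=yH'$ and $H'\theta=_\beta c$.
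- If it is $F$, then $H=FH'$ and $(H'\theta)I=_\beta c$. By its type, $H'$ cannot be headed by $F$ or by some $y$. Any other head variable would survive with an argument. So $H'=\lambda y.H''$, and the induction hypothesis applies to $H''$.

Thus $H=W^*$, and the remaining equations say that $\lambda Fc.W$ defines $\xi$. We conclude by Lemma 4, with $f:(\mathbb M^*\Rightarrow o)\Rightarrow o$. ∎

No structural step applies to a pure term. So Theorem 5 also holds with the argument ordering of [2], as long as calls are full.

## 4 Preliminaries to the extensible case

We now fix a finite signature $\Sigma$ and terms $l,r$ over $\Sigma$ of the same type. We write $r$ with pairwise distinct bound variables, none of them free in $l$ or $r$. The *goals* are the subterms of this expression, including partial applications, together with its bound variables. Goals are not identified modulo renaming. Let $\mathrm{BV}(q)$ be the set of variables bound inside the goal $q$.

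### 4.1 Refinements and formulas

We use intersection types to record how a term can help to produce goals.

**Definition 6 (Refinements).** The refinements of the simple types are defined inductively. Each refinement carries the type it refines. All are called *strict*, except those of the form $q$.

- If $q$ is a goal of type $T$, then $q$ and $q^+$ refine $T$.
- If $S$ is a finite set of refinements of $T$, and $\tau$ is a strict refinement of $U$, then $S\Rightarrow\tau$ refines $T\Rightarrow U$.
- If $\tau$ refines a type in $\mathbb T^+_B$, then the *box* $\Box\tau$ refines $B$.

We put $\tau^+=\tau$ when $\tau$ is strict, and we write $q^0=q$ and $q^1=q^+$.

Informally, $q$ means "reduces to $q$", and $q^+$ means the same with at least one step. The box $\Box\tau$ means "reduces to a term with an accessible argument satisfying $\tau$".

To each refinement we associate a propositional formula whose atoms are goals:
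$$|q|=|q^+|=q,\qquad |S\Rightarrow\tau|=|S|\supset|\tau|,\qquad|\Box\tau|=|\tau|.$$
Here $|S|$ is the conjunction of the formulas of the members of $S$, and similarly for a list $\vec S$. We write $\vdash_{\rm I}$ for intuitionistic provability.

A *descent to $q$* is a refinement of one of two forms. It is either $q^+$, with *premise* $\top$, or a refinement $\Box(\vec S\Rightarrow q^+)$ of the type of $q$, with premise $|\vec S|$. In the second form, $q$ has base type and $\vec S$ may be empty.

**Definition 7 (Axioms of a symbol).** Let $S_1,\dots,S_n$ be finite sets of refinements of the first $n$ argument types of $f$. The finite set $\mathrm{Ax}(f,\vec S)$ consists of the following formulas.

- **(A1)** $|\sigma|$, for each $\sigma\in S_i$.
- **(A2)** $p\wedge q\supset pq$ for each goal $pq$, and $(y\supset q)\supset\lambda y.q$ for each goal $\lambda y.q$.
- **(A3)** $g$, for each goal $g$ that is a symbol with $f>_{\mathcal F}g$.
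- **(A4)** Only when $\vec S$ is *full*, that is, covers all arguments of $f$: the formulas
$$\textstyle\bigwedge_j q_j\wedge\bigwedge_j\varphi_j\supset g\vec q,$$
where $g\vec q$ is a full goal with $g\simeq_{\mathcal F}f$, and the following holds for some pattern from $\vec S$ to $\vec q$. If $i\doteq j$, then $q_j\in S_i$. If $i\gtrdot j$, then $S_i$ contains a descent to $q_j$ with premise $\varphi_j$. The other $\varphi_j$ are $\top$.

### 4.2 Typing

A context $\Gamma$ assigns to each variable a finite set of refinements of its type. The judgment $\Gamma\vdash M:S$ means $\Gamma\vdash M:\sigma$ for all $\sigma\in S$. The rules of Figure 2 make sense over any extension of $\Sigma$, with the same goals.

**Figure 2: Typing rules**

| Rule | Statement |
|---|---|
| (ax) | $\Gamma\vdash x:\tau$ if $\tau\in\Gamma(x)$ |
| (weak) | $\Gamma\vdash M:q$ if $\Gamma\vdash M:q^+$ |
| (⇒I) | $\Gamma\vdash\lambda x.M:S\Rightarrow\tau^+$ if $\Gamma,x:S\vdash M:\tau$ |
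| (⇒E) | $\Gamma\vdash MN:\tau$ if $\Gamma\vdash M:S\Rightarrow\tau$ and $\Gamma\vdash N:S$ |
| (Qsym) | $\Gamma\vdash g:g$ if the symbol $g$ is a goal |
| (Qapp) | $\Gamma\vdash MN:(pq)^{\max(\epsilon,\epsilon')}$ if $\Gamma\vdash M:p^\epsilon$, $\Gamma\vdash N:q^{\epsilon'}$ and $pq$ is a goal |
| (Qlam) | $\Gamma\vdash\lambda x.M:(\lambda y.q)^\epsilon$ if $\Gamma,x:\{y\}\vdash M:q^\epsilon$ and $\lambda y.q$ is a goal |
| (sym) | $\Gamma\vdash f:\vec S\Rightarrow\tau$ if $\tau$ is strict and $\mathrm{Ax}(f,\vec S)\vdash_{\rm I}\lvert\tau\rvert$ |

Let $\Gamma_0(x)=\{x\}$ for $x\in\mathrm{FV}(r)$, and $\Gamma_0(x)=\emptyset$ otherwise. Induction on $r$ gives $\Gamma_0\vdash r:r$.

**Lemma 8.**

1. Typing is monotone in the context, and depends only on its values on the free variables of the term.
2. $\Gamma\vdash M\theta:\tau$ iff there is $\Delta$ with $\Delta\vdash M:\tau$ and $\Gamma\vdash x\theta:\Delta(x)$ for all $x\in\mathrm{FV}(M)$.
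3. If $\Gamma\vdash M\vec N:\tau$, then there are $\rho$ and $\vec S$ with $\Gamma\vdash M:\rho$, $\Gamma\vdash\vec N:\vec S$ and $\text{(A2)},|\rho|,|\vec S|\vdash_{\rm I}|\tau|$.

**Proof.** Parts 1 and 2 are the usual inductions for intersection types. In the direct implication of part 2, $\Delta(x)$ collects the refinements given to the copies of $x\theta$. For part 3, an application is typed by (⇒E) or (Qapp), possibly followed by (weak). The first rule corresponds to modus ponens, and the second to (A2). ∎

## 5 Case of an extensible signature

We prove that $l\gg_\Sigma r$ iff $\Gamma_0\vdash l:r^+$, and then that this judgment is decidable.

### 5.1 From reductions to types

In this subsection we work over an arbitrary extension of $\Sigma$. A relation *reflects types* if, whenever it relates $M$ to $N$ and $\Gamma\vdash N:\tau$, we have $\Gamma\vdash M:\tau^+$. By (weak), we then also have $\Gamma\vdash M:\tau$.

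**Lemma 9.** If $R$ reflects types, then so does $\to^+$.

**Proof.** For an instance of a rule, use both directions of Lemma 8(2). For a β-redex, use Lemma 8(2), (⇒I) and (⇒E). For a step inside a context, use induction on the typing derivation of the reduct. The conclusions of (⇒I) and (⇒E) are always strict, and (Qapp) and (Qlam) pass strictness from a premise to the conclusion. ∎

**Lemma 10.** If $R$ reflects types, then so does $\mathrm{CR}(R)$.

**Proof.** Fix $f\vec t$ and let $X=\mathrm{FV}(\vec t)$. For a context $\Gamma$, let the theory $\Theta_\Gamma$ consist of:

- the formulas of $\mathrm{Ax}(f,\vec S)$, for all $\vec S$ with $\Gamma\vdash\vec t:\vec S$;
- the formulas $|\sigma|$, for $\sigma\in\Gamma(x)$ and $x\notin X$.

We prove two statements, for all $\Gamma$, by simultaneous induction on Figure 1.

**(a)** If $u\in\mathrm{CC}$ and $\Gamma\vdash u:\tau$, then $\Theta_\Gamma\vdash_{\rm I}|\tau|$.

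**(b)** Suppose that $a\succ b$ and $\Gamma\vdash b:\delta$. Here either $\delta$ is a descent to $q$ with premise $\varphi$, or $\delta=q$ and $\varphi=\top$. Then $\Gamma\vdash a:\delta'$ for a descent $\delta'$ to $q$ whose premise $\varphi'$ satisfies $\Theta_\Gamma,\varphi\vdash_{\rm I}\varphi'$.

We omit $\Gamma$ when it does not change. We ignore final uses of (weak), which do not affect formulas.

- **(arg), (var)** By the definition of $\Theta$.

- **(red)** By Lemma 9 and the induction hypothesis.

- **(app)** By Lemma 8(3) and the induction hypothesis.

- **(lam)** Since $x\notin X$, we have $\Theta_{\Gamma,x:S}\subseteq\Theta_\Gamma\cup\{|\sigma|:\sigma\in S\}$. Apply the induction hypothesis and discharge $|S|$. If the typing rule is (Qlam), conclude with (A2).

- **(decomp)** If $u_i:\tau$, then $g\vec u:\Box\tau$ by (sym), (A1) and (⇒E). The induction hypothesis gives $\Theta\vdash_{\rm I}|\Box\tau|$, and $|\Box\tau|=|\tau|$.

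- **(prec)** If $g$ is typed by (Qsym), use (A3). If it is typed by (sym), it suffices to derive $\mathrm{Ax}(g,\vec S)$ from $\Theta$ and $|\vec S|$. This is clear for (A1) to (A3). An axiom (A4) has a conclusion $h\vec q$ with $h\simeq_{\mathcal F}g<_{\mathcal F}f$, so it follows from (A3) and (A2) for $f$.

- **(call)** Let $\pi$ be the pattern witnessing $\vec t\succ_{\rm stat}\vec u$. We distinguish three cases, according to the rule that types the head of $g\vec u$.

  *The rule is (Qsym).* Then $|\tau|=g\vec q$ and $u_j:q_j$ for all $j$. If $i\doteq j$ in $\pi$, then $t_i:q_j$. If $i\gtrdot j$, then (b) gives $t_i$ a descent to $q_j$ whose premise follows from $\Theta$. So $\Theta$ contains an axiom (A4) with conclusion $g\vec q$. Its remaining hypotheses $q_j$ follow from $\Theta$ by (a).

  *The rule is (sym), with a list that is not full.* No axiom (A4) is used, and (A3) is the same for $f$ and $g$. So $\Theta$ proves the formula of the refinement given to $g$. We conclude as for (app).

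  *The rule is (sym), with a full list $\vec S$.* Then $\vec u:\vec S$ and $\mathrm{Ax}(g,\vec S)\vdash_{\rm I}|\tau|$. The theory $\Theta$ proves (A1) by (a), and it contains (A2) and (A3). Consider an axiom (A4) of $\mathrm{Ax}(g,\vec S)$, with pattern $\pi'$ and conclusion $h\vec q$. Compose $\pi$ with $\pi'$, and consider a composite link from $i$ through $j$ to $k$. The pattern $\pi'$ provides a refinement of $u_j$, which is either $q_k$ or a descent to $q_k$. If $i\doteq j$, then $t_i=u_j$ has that refinement. If $i\gtrdot j$, then (b) gives $t_i$ a descent to $q_k$. So $\Theta$ contains an axiom (A4) for the composite pattern, with conclusion $h\vec q$. By (b), its hypotheses follow from $\Theta$ and the hypotheses of the given axiom. Hence $\Theta$ proves the given axiom.

- **(≻red)** By Lemma 9, with $\delta'=\delta^+$.

- **(≻trans)** Apply the induction hypothesis twice.

- **(≻base)** Suppose that $a_i\vec b:\delta$, at the base type $B$. Lemma 8(3) gives $a_i:\rho$ and $\vec b:\vec S$ with $\text{(A2)},|\rho|,|\vec S|\vdash_{\rm I}|\delta|$. If $\delta=\Box(\vec S'\Rightarrow q^+)$, keep this list $\vec S'$. Otherwise let $\vec S'$ be empty. Put
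$$\delta'=\Box(\vec S\Rightarrow\vec S'\Rightarrow q^+).$$
The types of $\vec b$ are in $\mathbb T^-_B$, so $\delta'$ refines $B$. Its formula is equivalent to $|\vec S|\supset|\delta|$, which follows from $|\rho|$ and (A2). Hence $g\vec a:\delta'$ by (sym) and (⇒E). Its premise is $|\vec S|\wedge\varphi$, and $\Theta\vdash_{\rm I}|\vec S|$ by (a) applied to $\vec b$.

Finally, let $(f\vec t,u)\in\mathrm{CR}(R)$ and $\Gamma\vdash u:\tau$. Since $\mathrm{FV}(u)\subseteq X$, we can assume that $\Gamma$ is empty outside $X$. By (a), $\Theta_\Gamma\vdash_{\rm I}|\tau|$. This proof uses finitely many axioms, and $\mathrm{Ax}(f,\vec S)$ grows with $\vec S$. So there is a single $\vec S$ with $\Gamma\vdash\vec t:\vec S$ and $\mathrm{Ax}(f,\vec S)\vdash_{\rm I}|\tau|$. Therefore $\Gamma\vdash f\vec t:\tau^+$. ∎

### 5.2 From types to reductions

Let $\widehat\Sigma$ extend $\Sigma$ by one new symbol $e_T$ of each type $T$. The new symbols are pairwise incomparable and lie below all symbols of $\Sigma$. In this subsection, $\to$ and $\mathrm{CC}$ refer to the least fixpoint of $\mathrm{CR}$ over $\widehat\Sigma$.

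We drop the index $T$. By (arg) and (decomp), we have the following steps whenever both sides have the same type:
$$e\,a\,b\to a,\qquad e\,a\,b\to b,\qquad e\,(g\vec a)\to a_i\quad(g\vec a\text{ full},\ i\in\mathrm{Acc}(g)).\tag{1}$$

**Definition 11 (Realizability).** A term $M$ *clashes* with $q$ if $\mathrm{FV}(M)\cap\mathrm{BV}(q)\ne\emptyset$. For $M$ of the type refined by $\tau$, we define $M\Vdash\tau$ by induction on $\tau$.

- $M\Vdash q$ if $M$ clashes with $q$ or $M\to^*q$.
- $M\Vdash q^+$ if $M$ clashes with $q$ or $M\to^+q$.
- $M\Vdash S\Rightarrow\tau$ if $MN\Vdash\tau$ for every $N$ that realizes all members of $S$.
- $M\Vdash\Box\tau$ if $M\to^*g\vec a$ and $a_i\Vdash\tau$ for some $i\in\mathrm{Acc}(g)$.

The clash clause allows us to use fixed names for the bound variables of $r$.

**Lemma 12.**

1. If $M\to N$ and $N\Vdash\tau$, then $M\Vdash\tau^+$ and $M\Vdash\tau$.
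2. If $M\Vdash p^\epsilon$, $N\Vdash q^{\epsilon'}$ and $pq$ is a goal, then $MN\Vdash(pq)^{\max(\epsilon,\epsilon')}$.
3. If $M\{x\mapsto y\}\Vdash q^\epsilon$ and $\lambda y.q$ is a goal, then $\lambda x.M\Vdash(\lambda y.q)^\epsilon$.

**Proof.** Part 1 is by induction on $\tau$, using $\mathrm{FV}(N)\subseteq\mathrm{FV}(M)$. For part 2, a clash of $M$ or $N$ is a clash of $MN$. For part 3, suppose that $\lambda x.M$ does not clash with $\lambda y.q$. Then $\lambda x.M=\lambda y.M\{x\mapsto y\}$. The body does not clash with $q$, because $y\notin\mathrm{BV}(q)$. So it reduces to $q$, in at least one step if $\epsilon=1$. ∎

The next lemma turns proofs into elements of the closure.

**Lemma 13.** Let $f$ be a symbol of $\Sigma$, let $\vec t\Vdash\vec S$, and let $\tau$ refine the type of $f\vec t$. If $\mathrm{Ax}(f,\vec S)\vdash_{\rm I}|\tau|$, then $f\vec t\Vdash\tau$.

**Proof.** Let $X=\mathrm{FV}(\vec t)$ and $\mathrm{CC}=\mathrm{CC}^f(\vec t)$. All the symbols $e$ are in $\mathrm{CC}$ by (prec).

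We build a Kripke model. A *world* $\Delta$ is a context on a finite set of variables disjoint from $X$. Worlds are ordered by the addition of further variables. A *witness* of $\sigma$ at $\Delta$ is a term $w\in\mathrm{CC}$ with $\mathrm{FV}(w)\subseteq X\cup\mathrm{dom}(\Delta)$, such that $w\theta\Vdash\sigma$ for every substitution $\theta$ on $\mathrm{dom}(\Delta)$ that realizes $\Delta$. A witness remains one at larger worlds. We let $\Delta$ force the atom $q$ if $q$ has a witness at $\Delta$.

If the members of a finite set $S$ have witnesses $w_1,\dots,w_k$, then they have the common witness
$$e\,w_1\,(e\,w_2\cdots(e\,w_k\,e)\cdots).$$
This follows from (1) and Lemma 12(1). For $k=0$, the term is a single symbol $e$.

*Claim: $\sigma$ has a witness at $\Delta$ iff $\Delta$ forces $|\sigma|$.* We use induction on $\sigma$.

- For $q$, this is the definition. A witness of $q^+$ is one of $q$. If $w$ witnesses $q$, then $(\lambda x.x)w$ witnesses $q^+$.

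- Let $\sigma=\Box\rho$ refine $B$, where $\rho$ refines $T\in\mathbb T^+_B$. If $w$ witnesses $\rho$, then $e_{T\Rightarrow B}\,w$ witnesses $\sigma$, since its argument is accessible. If $w$ witnesses $\sigma$, then $e_{B\Rightarrow T}\,w$ witnesses $\rho$, by (1).

- Let $\sigma=S\Rightarrow\rho$. Suppose that $w$ witnesses $\sigma$ at $\Delta$, and that $\Delta'\ge\Delta$ forces $|S|$. Then $S$ has a common witness $v$ at $\Delta'$, and $wv$ witnesses $\rho$ there. Conversely, suppose that $\Delta$ forces $|\sigma|$. For fresh $x$, the world $\Delta,x:S$ forces $|S|$, because $x$ is a witness. So $\rho$ has a witness $w$ at that world, and $\lambda x.w$ witnesses $\sigma$ at $\Delta$.

We now check that every world $\Delta$ forces the axioms.

- **(A1)** The witness is $t_i$.

- **(A2)** If $w$ and $v$ witness $p$ and $q$, then $wv$ witnesses $pq$ by Lemma 12(2). If $\Delta$ forces $y\supset q$, then $q$ has a witness $w$ at $\Delta,x:\{y\}$. Since $y\Vdash y$, Lemma 12(3) shows that $\lambda x.w$ witnesses $\lambda y.q$.

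- **(A3)** The witness is $g$.

- **(A4)** Suppose that $\Delta$ forces all the $q_j$ and $\varphi_j$. If $X$ meets $\mathrm{BV}(g\vec q)$, then $e\,\vec t$ witnesses $g\vec q$ by a clash. Otherwise no $t_i$ clashes with any $q_j$. We choose a witness $u_j$ of each $q_j$ that respects the pattern.

  If $j$ has no link, take any witness. If $i\doteq j$, take $u_j=t_i$.

  If $i\gtrdot j$ with the descent $q_j^+$, then $t_i\to^+q_j$. Take $u_j=q_j$, which is in $\mathrm{CC}$ by (red) and has its free variables in $X$.

  If $i\gtrdot j$ with a descent $\Box(\vec S'\Rightarrow q_j^+)$, then $t_i\to^*h\vec a$, where $k\in\mathrm{Acc}(h)$ and $a_k\Vdash\vec S'\Rightarrow q_j^+$. We have $a_k\in\mathrm{CC}$ by (red) and (decomp), and $\mathrm{FV}(a_k)\subseteq X$. Since $\Delta$ forces $\varphi_j=|\vec S'|$, the sets $\vec S'$ have common witnesses $\vec b$. Take $u_j=a_k\vec b$. It witnesses $q_j$, and $t_i\succ u_j$ by (≻red), (≻base) and (≻trans).

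  Thus $g\vec u\in\mathrm{CC}$ by (call), and it witnesses $g\vec q$ by Lemma 12(2).

Intuitionistic logic is sound for Kripke models, so the empty world forces $|\tau|$. By the claim, there is $w\in\mathrm{CC}$ with $\mathrm{FV}(w)\subseteq X$ and $w\Vdash\tau$. Then $f\vec t\to w$, and Lemma 12(1) concludes. ∎

**Theorem 14.** For terms $l,r$ of the same type over a finite signature $\Sigma$, the following are equivalent:

1. $l\gg_\Sigma r$;
2. $\Gamma_0\vdash l:r^+$;
3. $l>_{\widehat\Sigma}r$.

In particular, $\gg_\Sigma$ is a transitive, well-founded rewrite relation containing $>_\Sigma$.

**Proof.** Assume that $l>_{\Sigma'}r$. By Lemma 10, the set of all rules over $\Sigma'$ that reflect types is closed under $\mathrm{CR}$, so it contains the least fixpoint. Lemma 9 and $\Gamma_0\vdash r:r$ give $\Gamma_0\vdash l:r^+$. This derivation applies (sym) only to symbols of $l$, whose axioms do not depend on $\Sigma'$. So 1 implies 2.

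For 2 implies 3, we show that $M\theta\Vdash\tau$ whenever $M$ is over $\Sigma$, $\Gamma\vdash M:\tau$ and $\theta$ realizes $\Gamma$. We use induction on the derivation. The rule (sym) is Lemma 13. The rules (⇒I), (Qapp) and (Qlam) follow from Lemma 12, and the others are immediate. The identity substitution realizes $\Gamma_0$, so $l\Vdash r^+$. Since $l$ does not clash with $r$, we get $l\to^+r$.

Finally, 3 implies 1 by definition. The last assertion follows from 3 and Theorem 3. ∎

By condition 2, $l\gg_\Sigma r$ depends on the precedence and statuses only through the symbols that occur in $l$ and $r$.

### 5.3 Decidability

A base type can have infinitely many refinements, because boxes may be nested and may contain refinements of arbitrarily large types. However, Figure 2 inspects a box only through Definition 7 and the formula of the box.

We use Diego's theorem [10, 21]: over finitely many atoms, there are only finitely many implicational formulas up to intuitionistic equivalence. The same holds with $\top$ and $\wedge$, since every such formula is equivalent to a conjunction of implicational ones. Intuitionistic propositional logic is decidable, so we can compute with the equivalence classes.

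**Theorem 15.**

1. Given base types with levels, a finite signature $\Sigma$ and terms $l,r$, it is decidable whether $l\gg_\Sigma r$.
2. Given a finite set of rules, it is decidable whether some choice of levels, precedence, statuses and auxiliary symbols puts all of them in the ordering.

**Proof.** For each level $n$, let $L^\pm_n$ be the set of classes of the formulas $|\tau|$, where $\tau$ refines a type in $\mathbb T^\pm_n$. These are the least sets such that:

- $q\in L^\pm_n$ if the type of $q$ is in $\mathbb T^\pm_n$;
- $(\varphi\supset\psi)\in L^\pm_n$ if $\varphi\in L^\mp_n$ and $\psi\in L^\pm_n$;
- $L^+_m\subseteq L^\pm_n$ if some base type of level $m$ is in $\mathbb T^\pm_n$.

Indeed, these clauses mirror Definition 6, once a conjunction on the left of an implication has been curried. By Diego's theorem, iterating them terminates. The iteration also produces a refinement for each element of each set.

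Call two boxes refining $B$ *similar* if their formulas are equivalent, and either neither is a descent or both are descents to the same goal with equivalent premises. There are finitely many similarity classes, and we can list a representative of each. Let $n$ be the level of $B$.

- The boxes that are not descents are covered by $\Box\Box\tau$, where $\tau$ ranges over the refinements produced for $L^+_n$.
- The descents to $q$ are covered by $\Box(\{\sigma_1\}\Rightarrow\cdots\Rightarrow\{\sigma_k\}\Rightarrow q^+)$, where $\{\sigma_1,\dots,\sigma_k\}$ ranges over the sets of refinements produced for $L^-_n$.

Call a refinement *reduced* if each of its outermost boxes is a chosen representative. By induction on types, each type has a finite, computable set of reduced refinements.

In a typing derivation, replace every outermost box by its representative. This preserves each $|\tau|$ and each $\mathrm{Ax}(f,\vec S)$ up to equivalence, so the result is again a derivation. It does not change $\Gamma_0$ or $r^+$. Hence it suffices to consider reduced refinements.

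By recursion on the subterms of $l$, we compute their reduced refinements in each of the finitely many reduced contexts that extend $\Gamma_0$ to the variables bound above them. At a symbol, this takes finitely many provability tests. Theorem 14 now gives part 1.

For part 2, there are finitely many precedences and statuses on the symbols of the rules, and only the relative order of the levels matters. For each choice, the single extension $\widehat\Sigma$ serves all the rules. ∎

When the answer in part 2 is positive, the rules terminate together with β-reduction, by Theorem 3. The same question without auxiliary symbols is undecidable, by Theorem 5, whose proof does not depend on the status.

## 6 Comparison with RPO

It is shown in [2] that the fixpoint of the first-order closure is RPO. We now show that passing through λ-terms and auxiliary symbols of any type adds nothing to it.

Recall that $f\vec t>_{\rm rpo}u$ holds in three cases:

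- $t_i\ge_{\rm rpo}u$ for some $i$;
- $u=g\vec u$, with $f>_{\mathcal F}g$ and $f\vec t>_{\rm rpo}\vec u$;
- $u=g\vec u$, with $f\simeq_{\mathcal F}g$, $f\vec t>_{\rm rpo}\vec u$ and $\vec t\,(>_{\rm rpo})_{\rm stat}\,\vec u$.

**Theorem 16.** Assume that $o$ is the only base type and that $\Sigma$ is finite, with symbols of types $o^n\Rightarrow o$. Let $l,r$ be first-order terms, built from variables of type $o$ and fully applied symbols. Then $l\gg_\Sigma r$ iff $l>_{\rm rpo}r$.

**Proof.** The three cases of RPO are simulated by (arg) and (red), by (prec) and (app), and by (call), respectively. This proves one direction.

For the converse, note that $\mathbb T^+_o=\{o\}$. So the formula of every refinement of $o$ is an atom. We show by induction on the first-order term $u$ that, if $\Gamma_0\vdash u:\tau$ and $|\tau|=q$, then $u\ge_{\rm rpo}q$, strictly when $\tau$ is strict. Theorem 14 then concludes.

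The case of a variable is immediate. Let $u=f\vec u$. If $f$ is typed by (Qsym), then $q=f\vec q$, and we use the induction hypothesis with the monotonicity and transitivity of RPO.

If $f$ is typed by (sym) with a list $\vec S$, consider the following Boolean valuation. A goal $p$ of type $o$ is true if $u>_{\rm rpo}p$. A partial application $g\vec p$ is true if $f>_{\mathcal F}g$ and $u>_{\rm rpo}\vec p$.

By the induction hypothesis, the formulas of all refinements of the $u_i$ are true. In particular, (A1) is true. The axioms (A2) and (A3) are true by the second case of RPO. In (A4), the induction hypothesis gives $u_i\ge_{\rm rpo}q_j$ for each link, strictly for a $\gtrdot$-link. So (A4) is true by the third case. Hence the formula of the refinement given to $f$ is true. By Lemma 8(3), so is $q$. ∎

## 7 Conclusion

For the version of HORCO in Section 2, the comparison of two terms depends on the symbols around them. We have determined this dependence exactly. Over a given finite signature, the ordering is undecidable. Adding one minimal symbol of each type achieves everything that any extension can achieve, and on the original terms the result is a decidable, transitive and well-founded ordering.

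The procedure is not efficient. On pure terms it decides whether a term β-reduces to a given normal form, which is not elementary [17, 20]. On the other hand, a typing derivation with its propositional proofs is a termination certificate that mentions no intermediate term.

Our characterization does not cover the rule (▷lam) of [2], η-reduction, or extensions that add base types. Our undecidability proof uses an abstraction in the left-hand side and a symbol whose type depends on the instance. We do not know whether either can be avoided.
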